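# A Termwise Proof of the Normalizing-Constant Bound for Poisson-Distributed, Differentially Private Synthetic Data under Prior Predictive Truncation

Claude

*Autonomous unpublished manuscript*

**Summary.** The truncated Poisson-gamma mechanism of Quick (2022) generates synthetic event counts for public health databases such as CDC WONDER. Its main theorem bounds the ratio of the mechanism's normalizing constants at two neighboring datasets. We prove this theorem in a few lines, using only the identity $\Gamma(t+1)=t\,\Gamma(t)$: the ratio is a weighted average of a decreasing sequence, and the bound is the first term of that sequence. The argument removes the theorem's assumption on prior expected counts, supplies a matching lower bound, and identifies the one degenerate case in which the inequality is not strict. It also yields the published privacy criterion for two groups. For more groups, we show that the same criterion guarantees $2\epsilon$-differential privacy, and we give a small example in which it does not guarantee $\epsilon$.

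## 1 Introduction

Vital statistics systems such as CDC WONDER publish death counts for small geographic and demographic groups, and small counts can disclose information about individuals. One remedy is to release synthetic counts drawn from a posterior predictive distribution, with a prior informative enough to ensure *differential privacy* (Dwork et al., 2006). Machanavajjhala et al. (2008) did this for the multinomial-Dirichlet model, where the normalizing constant has a closed form and the analysis reduces to canceling gamma functions.

To allow for unequal population sizes and event rates, Quick (2021) moved to a Poisson-gamma model, whose normalizing constant is a sum with no convenient closed form. That paper expresses the sum as a high-order mixed derivative, and it bounds the ratio of two such sums under an ordering assumption on the groups. Quick (2022) then confined each synthetic count to an interval determined by public information, which permits much weaker priors. Its key result, Theorem 1, bounds the ratio of the truncated sums when the group losing an event has a prior expected count no larger than that of the remaining groups.

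In this paper, we prove that theorem by comparing the two sums *term by term*, so that neither sum has to be evaluated and the groups need not be ordered. The ingredients are standard. The gamma cancellation is the one used for the multinomial-Dirichlet model. The comparison is the classical mediant inequality, which also controls the normalizing constant of the exponential mechanism (McSherry and Talwar, 2007). Our privacy calculation follows the bounded-range viewpoint of Durfee and Rogers (2019) and Dong et al. (2020). The only earlier proof of the theorem that we know of is in the web appendix of Quick (2022). We were unable to consult that appendix, so we cannot compare the two arguments line by line or rule out overlap.

Section 2 describes the mechanism and gives the theorem, its proof, and its consequences for privacy. Section 3 uses two examples to show the limits of these results, and Section 4 concludes.

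## 2 Methods

### 2.1 Notation and definitions

Let $\mathbf y=(y_1,\ldots,y_I)^T$ be the event counts of $I\ge2$ groups. The population sizes $n_i>0$ and the total $y_\cdot=\sum_i y_i>0$ are public. A subscript $(i)$ denotes a sum over the groups other than $i$, e.g., $y_{(i)}=y_\cdot-y_i$. Two datasets are *neighbors* if one arises from the other by moving a single event to a different group. A mechanism $p(\mathbf z\mid\mathbf y)$ is $\epsilon$-differentially private if

$$
\left|\log\frac{p(\mathbf z\mid\mathbf y)}{p(\mathbf z\mid\mathbf x)}\right|\le\epsilon \tag{1}
$$

for all neighbors $\mathbf x,\mathbf y$ and all possible outputs $\mathbf z$. Equation and theorem numbers quoted from Quick's papers refer to the arXiv versions.

### 2.2 The truncated Poisson-gamma mechanism

Suppose $y_i\mid\lambda_i\sim\text{Pois}(n_i\lambda_i)$ and $\lambda_i\sim\text{Gamma}(a_i,b_i)$ with $a_i,b_i>0$. The posterior predictive probability of a count $z_i$ is then proportional to $\Gamma(z_i+y_i+a_i)\,q_i^{z_i}/z_i!$, where $q_i=n_i/(b_i+2n_i)$.

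Prior predictive truncation requires $L_i\le z_i\le U_i$ for public integers $0\le L_i\le U_i\le y_\cdot$. Quick (2022) takes these to be Poisson quantiles based on the prior mean $n_ia_i/b_i$, but our proofs apply to any choice. An upper limit exceeding $y_\cdot$ is read as $y_\cdot$.

When group $i$ is set against the remaining groups pooled together and the synthetic total is fixed at $y_\cdot$, the value $z_i=z$ has probability $w_{\mathbf y}(z)/C_{L_i}^{U_i}(\mathbf y)$, where

$$
w_{\mathbf y}(z)=\frac{\Gamma(z+y_i+a_i)}{z!}\times\frac{\Gamma(y_\cdot-z+y_{(i)}+a_{(i)})}{(y_\cdot-z)!}\times r_i^{\,z},
\qquad
C_{L_i}^{U_i}(\mathbf y)=\sum_{z=L_i}^{U_i}w_{\mathbf y}(z), \tag{2}
$$

and $r_i=(b_{(i)}/n_{(i)}+2)/(b_i/n_i+2)$. This is the constant in equation (11) of Quick (2022), with the arguments $\mathbf n,\mathbf a,\mathbf b$ suppressed.

### 2.3 Termwise comparison

The main theorem of Quick (2022) is the upper bound in the following statement.

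**Theorem 1.** *Let $a_i,a_{(i)},r_i>0$. Let $\mathbf x=(x_i,x_{(i)})^T$ and $\mathbf y=(y_i,y_{(i)})^T$ be pairs of non-negative integers with total $y_\cdot$, where $x_i=y_i-1$ and $x_{(i)}=y_{(i)}+1$. If $L_i<U_i$, then*

$$
\frac{y_\cdot-U_i+a_{(i)}+y_{(i)}}{U_i+a_i+y_i-1}
<\frac{C_{L_i}^{U_i}(\mathbf x)}{C_{L_i}^{U_i}(\mathbf y)}
<\frac{y_\cdot-L_i+a_{(i)}+y_{(i)}}{L_i+a_i+y_i-1}. \tag{3}
$$

*If $L_i=U_i$, the three quantities are equal.*

*Proof.* Applying $\Gamma(t+1)=t\,\Gamma(t)$ to each gamma factor in (2) gives

$$
w_{\mathbf x}(z)=g(z)\,w_{\mathbf y}(z),\qquad\text{where}\quad g(z)=\frac{y_\cdot-z+a_{(i)}+y_{(i)}}{z+a_i+y_i-1}.
$$

The middle of (3) is therefore an average of $g(L_i),\ldots,g(U_i)$ with the positive weights $w_{\mathbf y}(z)/C_{L_i}^{U_i}(\mathbf y)$. On $[0,y_\cdot]$, the numerator of $g$ is positive and decreasing, and the denominator is positive (as $y_i\ge1$) and increasing, so $g$ is strictly decreasing. Hence the average lies strictly between $g(U_i)$ and $g(L_i)$ if $L_i<U_i$, and it equals both if $L_i=U_i$. ∎

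Two differences from the original statement should be noted. First, the hypothesis $E[y_i\mid a_i,b_i]\le E[y_{(i)}\mid a_{(i)},b_{(i)}]$ is not needed. Second, the original strict inequality implicitly assumes $L_i<U_i$. When $L_i=U_i$, it becomes an equality, and the synthetic count is a constant that reveals nothing about the data.

### 2.4 Requirements for differential privacy

In the setting of Theorem 1, the probability ratio in (1) equals the middle of (3) divided by $g(z_i)$. Both it and its reciprocal are thus at most $g(L_i)/g(U_i)$. At $y_i=L_i+1$, this bound equals $\rho_i\nu_i$, where

$$
\rho_i=1+\frac{U_i-L_i}{2L_i+a_i}
\quad\text{and}\quad
\nu_i=1+\frac{U_i-L_i}{2y_\cdot-U_i-L_i+a_{(i)}-1}.
$$

For $L_i<U_i$, the requirement in equation (14) of Quick (2022) is

$$
\rho_i\nu_i\le e^\epsilon,\qquad\text{i.e.,}\qquad \nu_i<e^\epsilon\ \text{ and }\ a_i\ge\frac{U_i-L_i}{e^\epsilon/\nu_i-1}-2L_i. \tag{4}
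$$

To say what (4) guarantees over all datasets, we write the mechanism for $I$ groups. As in Quick (2022), each $y_k$ is first replaced by the nearest point $\tilde y_k$ of $[L_k,U_k]$. Let $\mathcal Z$, assumed non-empty, be the set of integer vectors with total $y_\cdot$ and with $L_k\le z_k\le U_k$ for all $k$. Conditioning the independent posterior predictive counts to lie in $\mathcal Z$ gives

$$
p(\mathbf z\mid\mathbf y)\propto W_{\mathbf y}(\mathbf z)=\prod_{k=1}^I\frac{\Gamma(z_k+\tilde y_k+a_k)}{z_k!}\,q_k^{z_k},\qquad\mathbf z\in\mathcal Z. \tag{5}
$$

The pooled mechanism of Section 2.2, applied to truncated data, is the case $I=2$ in which the second group has limits $y_\cdot-U_i$ and $y_\cdot-L_i$.

**Proposition 1.** *Suppose $L_k<U_k$ for all $k$.*

*(a) For any $I\ge2$, mechanism (5) is differentially private with budget $\max_{i\ne j}\log(\rho_i\rho_j)$. In particular, it is $2\epsilon$-differentially private if (4) holds for every group.*

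*(b) For $I=2$, it is $\epsilon$-differentially private if (4) holds for a group minimizing $2L_k+a_k$, and hence whenever (4) holds for both groups.*

The proof, which repeats the averaging argument above, is given in Appendix A.

## 3 Illustrative Analysis

### 3.1 Sharpness of the bounds

We first take $\mathbf y=(1,0)^T$, $\mathbf x=(0,1)^T$, $a_i=a_{(i)}=1$, $L_i=0$, and $U_i=1$. Then (3) reads

$$
\frac12<\frac{2+r_i}{1+2r_i}<2,
$$

and the ratio covers the whole open interval as $r_i$ varies.

The same is true in general. The weights in the proof of Theorem 1 concentrate at $L_i$ as $r_i\to0$ and at $U_i$ as $r_i\to\infty$, so (3) gives the best bounds that do not depend on $r_i$. Moreover, letting $b_i\to\infty$ sends both $r_i$ and $E[y_i\mid a_i,b_i]$ to zero. Restoring the hypothesis on expected counts would therefore not permit a smaller upper bound of this kind.

### 3.2 More than two groups

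Following its main theorem, Quick (2022) states that imposing (4) on every group makes the complete synthetic vector $\epsilon$-differentially private. For mechanism (5), this can fail.

Let $y_\cdot=1$ and $I=16$, with $a_k=1$ and $b_k=100$ for all $k$. Let $n_2=25$ and $n_k=5$ for $k\ne2$. The prior expected counts are $1/4$ for Group 2 and $1/20$ for the others, so they sum to $y_\cdot$ and no group dominates the rest. For both means, the Poisson cdf $F$ satisfies $0.03<F(0)<0.97<F(1)$. The 3% and 97% quantiles thus give $L_k=0$ and $U_k=1$. It follows that $\rho_k=2$ and $\nu_k=16/15$, and every group satisfies (4) with $e^\epsilon=32/15$.

Under (5), the single synthetic event falls in group $k$ with probability proportional to $(y_k+1)q_k$, where $q_2=11/66$ and $q_k=3/66$ otherwise. Let $\mathbf y$ and $\mathbf z$ place their event in Group 1, and let $\mathbf x$ place it in Group 2. Then

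$$
\frac{p(\mathbf z\mid\mathbf y)}{p(\mathbf z\mid\mathbf x)}=\frac{6/59}{3/67}=\frac{134}{59}>\frac{32}{15}=e^\epsilon.
$$

The pooled calculation misses this because the normalizing constant of (5) depends on *which* of the other groups receives the event.

## 4 Discussion

The bound of Quick (2022) holds for each pair of corresponding summands, and so it holds for the sums. The factorials and the powers of $r_i$, which make the sums hard to evaluate, enter only through the weights of an average. Theorem 1 therefore remains true if they are replaced by any positive function of $z$ that does not depend on the data.

For agencies using (5) with many groups, Proposition 1(a) shows that $\epsilon$-differential privacy holds whenever each $a_k>0$ satisfies

$$
a_k\ge\frac{U_k-L_k}{e^{\epsilon/2}-1}-2L_k.
$$

This requirement can be computed separately for each group. It also retains the main benefit of truncation, since it scales with $U_k-L_k$ rather than $y_\cdot$.

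Finally, Proposition 1 and Section 3.2 concern the distribution (5), which is the direct $I$-group form of the bivariate distribution analyzed by Quick (2022). We make no claim about the sampling algorithm in that paper's web appendix or about the privacy loss in its Pennsylvania application.

## Appendix A: Proof of Proposition 1

### A.1 Any number of groups

Suppose $\mathbf x$ arises from $\mathbf y$ by moving an event from group $i$ to group $j$. The gamma recurrence gives $W_{\mathbf x}/W_{\mathbf y}=B/A$ on $\mathcal Z$, where

$$
A(\mathbf z)=\begin{cases}z_i+\tilde x_i+a_i,&\tilde x_i\ne\tilde y_i,\\ 1,&\text{otherwise,}\end{cases}
\qquad
B(\mathbf z)=\begin{cases}z_j+\tilde y_j+a_j,&\tilde x_j\ne\tilde y_j,\\ 1,&\text{otherwise.}\end{cases}
$$

The ratio $p(\mathbf z\mid\mathbf y)/p(\mathbf z\mid\mathbf x)$ is a weighted average of $B/A$ divided by the value of $B/A$ at $\mathbf z$. Both it and its reciprocal are therefore at most

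$$
R=\frac{\max A}{\min A}\times\frac{\max B}{\min B},
$$

with the extrema taken over $\mathcal Z$.

Either $A\equiv1$, or $A$ is at least $2L_i+a_i$ and varies by at most $U_i-L_i$. In both cases $\max A/\min A\le\rho_i$, and likewise $\max B/\min B\le\rho_j$. Hence $R\le\rho_i\rho_j$. Since $\nu_k\ge1$, requirement (4) implies $\rho_k\le e^\epsilon$, which completes part (a).

### A.2 Two groups

Label the groups so that Group 1 minimizes $2L_k+a_k$ and satisfies (4). Put $m=2L_1+a_1$ and $D=U_1-L_1$. Because $z_1+z_2=y_\cdot$, both coordinates vary over $\mathcal Z$ by the same amount $d\le D$. If at most one truncated count changes, then $R\le1+D/m=\rho_1\le e^\epsilon$.

Now suppose both change. Consecutive integers have different truncations only when both lie within the limits, so $\tilde x_i=y_i-1$ and $\tilde y_j=y_j$. Thus $A+B$ equals the constant $T=2y_\cdot+a_1+a_2-1$. Writing $s=\min A$ and $t=\min B$, we have $s+t+d=T$ and $s,t\ge m$. From $(s-m)(t-m)\ge0$, we obtain

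$$
st\ge m(s+t-m)\ge m(T-D-m),
$$

where $T-D-m=2y_\cdot-U_1-L_1+a_2-1$ is positive because $L_1<U_1\le y_\cdot$. Consequently,

$$
R=\Big(1+\frac ds\Big)\Big(1+\frac dt\Big)=1+\frac{dT}{st}
\le1+\frac{DT}{m(T-D-m)}=\rho_1\nu_1\le e^\epsilon,
$$

which proves part (b). ∎
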